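# Short Proofs of Storage Bounds for Multi-Version Codes with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A consistent key-value store must return a recent version of its data while updates are still reaching the servers. Ali, Cadambe, Llorca and Tulino bounded the storage cost of this requirement when each server knows which versions its neighbors have received. In this paper, we derive both of their two-version lower bounds from one short pigeonhole argument. We obtain the exact bounds whenever the decoder can identify the version it returns, which is weaker than what the original proofs assume, and also whenever the storage cost is a whole number of bits. An example shows that the bound for general topologies can fail without either condition, and we show that the loss is then exponentially small in the message length. We also derive their two achievability theorems, for long messages of suitably divisible length, from a single construction.

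## I. Introduction

An erasure-coded server holds only a fragment of the data. If it discards an old fragment before a new version has reached enough servers, a reader may be unable to recover either version. Wang and Cadambe [2] introduced *multi-version coding* to measure the extra storage needed to prevent this. Ali, Cadambe, Llorca and Tulino [1] added a *side information graph*, through which a server learns which versions certain other servers have received.

There are four theorems in [1]: two constructions and two converses. We regard the converse for general topologies as the main one, and our purpose is to give it a simpler proof. The same proof gives the converse for rings, which needs a separate argument in [1]. We also reprove the two achievability theorems. No result of [1] is used in any of our proofs.

## II. Background and Summary of Contributions

We first recall the results of [1] and the methods behind them. Theorem numbers and comments refer to the arXiv text.

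### A. Multi-Version Coding with Side Information

Suppose that $n$ servers store $\nu$ versions of a $K$-bit message, using $\log q$ bits each. Let $c$ be the smallest possible overlap between a write quorum and a read quorum. In terms of a graph parameter $m$, recalled in Section IV, Theorems 1 and 2 of [1] achieve the respective costs

$$
\frac{c+m}{c^2}K\quad(\nu=2),\qquad\qquad \frac{K}{c-(\nu-1)m}\quad\big(c>(\nu-1)m\big). \tag{1}
$$

The converses concern $\nu=2$. Suppose that $0\le a<c$ and that some $a$ servers lie outside the neighborhoods of some $c-a$ servers. Theorem 3 of [1] asserts that

$$
\log q\ \ge\ \min\Big\{\frac1{c-a},\frac2{c+a}\Big\}K. \tag{2}
$$

For a ring in which each server sees $h$ hops in both directions, Theorem 4 of [1] asserts that

$$
\log q\ \ge\ \frac{2K}{2c-t+\lceil t/3\rceil},\qquad t=\min(n-2h,c). \tag{3}
$$

### B. Earlier Proofs

The proofs of (2) and (3) in [1] each compare two system states through three chains of entropy inequalities. Two features of these proofs matter here.

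First, they assume that the decoder returns a fixed version in a given state. The definition of a code also allows the version to depend on the message values, a possibility discussed in [2, Sec. III-B].

Second, they use the identity $H(X)=H(X|W_1)+H(X|W_2)$ for a stored symbol $X$ and independent uniform versions $W_1,W_2$. This holds when the versions are encoded separately, but for $X=W_1\oplus W_2$ the two sides are $K$ and $2K$.

The closest precedent for our argument is the informal outline of (2) in [1, Sec. V-A]. It counts the symbols that determine one or both versions, and it can be made rigorous for decoders that return a fixed version. We take the two states and this counting idea from [1]. Related counts across two states appear in [2] and in the shared memory bounds of Cadambe, Wang and Lynch [3]. Our change is to examine one large set of message pairs that all give the decoder the same input. The decoder's answer is automatically fixed on such a set, however the versions are encoded.

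### C. Contributions

1. We prove one inequality, Theorem 2, that contains both (2) and (3). The proof applies the pigeonhole principle twice and uses no entropy. It allows arbitrary encoders, and requires either that the decoder can identify the version it returns or that $\log q$ is an integer. The first condition includes every code covered by the proofs in [1].
2. We show that (2) is false if both conditions are dropped (Example 1). Theorem 3 shows that (2) and (3) still hold for every code up to a term exponentially small in $K$.
3. For large and suitably divisible $K$, we achieve the cost $(1+m/c)^{\nu-1}K/c$ by a telescoping sum (Theorem 1). This equals the first cost in (1) and is at most the second.

### Organization of the paper

Section III gives the model, Section IV the construction and Section V the lower bounds. Section VI contains the counterexample, and Section VII concludes. The main proof, in Section V-A, depends only on Section III.

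## III. System Model

We write $[r]=\{1,\dots,r\}$ and $M=2^K$, and take logarithms to base 2. The servers form a set $\mathcal N$ of size $n$. The quorum sizes $c_W,c_R\in[n]$ satisfy $c:=c_W+c_R-n\ge1$. Version $u\in[\nu]$ has a value $w_u\in[M]$.

A *state* $\mathbf S$ specifies the set $\mathbf S(i)\subseteq[\nu]$ of versions received by each server $i$. A version is *complete* if at least $c_W$ servers have received it, and $L_{\mathbf S}$ denotes the latest complete version. The side information graph assigns to each server $i$ a neighborhood $\mathcal H_i\subseteq\mathcal N$ containing $i$.

**Definition 1 (Multi-version code with side information [1]).** A code consists of the following.

- Each server $i$ has an encoder that computes a symbol from an alphabet of size $q$, using the values $(w_u)_{u\in\mathbf S(i)}$ and the sets $(\mathbf S(j))_{j\in\mathcal H_i}$.
- Each state $\mathbf S$ and each set $\mathcal R$ of $c_R$ servers have a decoder that reads the symbols of $\mathcal R$. For all message values, it returns $w_u$ for some $u\ge L_{\mathbf S}$, or NULL if no version is complete.

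The *storage cost* is $\log q$.

**Definition 2 (Labeled code).** A code is *labeled* if its decoders can be chosen to return a pair $(u,w_u)$ with $u\ge L_{\mathbf S}$ whenever some version is complete. The index $u$ may depend on the symbols read.

A code that returns a fixed version for each $\mathbf S$ and $\mathcal R$ is labeled.

## IV. Coding With Side Information

We use the local test for completeness from [1]. Server $i$ *accepts* version $u$ if it has received $u$ and at most $n-c_W$ servers in $\mathcal H_i$ have not. A complete version is accepted by every server that receives it. An incomplete version is accepted by at most

$$
m:=\max_{\mathcal A\subseteq\mathcal N,\ |\mathcal A|<c_W}\big|\{i\in\mathcal A:\ |\mathcal H_i\setminus\mathcal A|\le n-c_W\}\big|
$$

servers. This is the parameter $\overline m_{\mathcal G}(c_W)$ of [1].

Newer versions will take memory from older ones, as in the constructions of [1], [2] and Khabbazian [4]. We choose the shares to form a geometric progression.

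**Construction 1.** Let $k$ be the least positive integer for which all the numbers

$$
\ell_u=\frac kc\Big(1+\frac mc\Big)^{\nu-u},\qquad u\in[\nu],
$$

are integers. Note that $k$ divides $c^\nu$. Let $K=ks$, where $s$ is an integer with $2^s\ge n\ell_1$, and regard each value as a polynomial of degree less than $k$ over $\mathbb F_{2^s}$.

Give each server $\ell_1$ cells, initially zero, and assign distinct field elements to the $n\ell_1$ cells. For $u=1,\dots,\nu$ in order, each server that accepts $u$ overwrites its first $\ell_u$ cells with the evaluations of $w_u$ at their field elements.

**Theorem 1.** *For every sufficiently large multiple $K$ of $k$, Construction 1 is a labeled code with storage cost $(1+m/c)^{\nu-1}K/c$.*

*Proof.* The cost is $\ell_1s$, as claimed. Let $L=L_{\mathbf S}$. At least $c$ servers of $\mathcal R$ received version $L$, so together they wrote at least $c\ell_L$ evaluations of $w_L$. Each version $u>L$ is incomplete, so it overwrites at most $m\ell_u=c\ell_{u-1}-c\ell_u$ of them. These losses telescope, leaving at least $c\ell_\nu=k$ evaluations. The decoder locates them from $\mathbf S$ and interpolates. ∎

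**Remark 1.** For $\nu=2$, this is the first cost in (1). For the second, put $x=(\nu-1)m/c<1$ and observe that

$$
(1+m/c)^{\nu-1}\le e^x\le\frac1{1-x}.
$$

Conditions on divisibility and field size are left implicit in [1]. For $\nu=2$, or for $x=0$, our divisibility condition says only that the shares in [1] are whole numbers of bits. For $x>0$ the inequality is strict, so padding the message beats the second cost for all large $K$.

## V. Lower Bounds on the Storage Costs

Throughout this section, $\nu=2$.

### A. Lower bound for general topology

**Theorem 2.** *Let $\mathcal I$ and $\mathcal J$ be sets of $a$ and $b$ servers, with $a+b\le c$, such that $\mathcal H_j\cap\mathcal I=\emptyset$ for every $j\in\mathcal J$. If a two-version code is labeled, or if $\log q$ is an integer, then*

$$
\log q\ge\frac Kd,\qquad\text{where } d=\max\{c-a,\ c-b/2\}.
$$

The idea is to arrange the pairs $(w_1,w_2)$ in a table. Pairs that give a labeled decoder the same input must lie in one row or one column. If $q$ is too small, there are too many such pairs to fit in either.

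*Proof.* The sets $\mathcal I$ and $\mathcal J$ are disjoint because $j\in\mathcal H_j$. Choose $\mathcal I\cup\mathcal J\subseteq\mathcal T\subseteq\mathcal Q\subseteq\mathcal N$ with $|\mathcal T|=c$ and $|\mathcal Q|=c_W$. Consider two states.

- In $\mathbf S_2$, the servers of $\mathcal Q$ have both versions and the others have none.
- In $\mathbf S_1$, the same holds except that the servers of $\mathcal I$ lack version 2.

The decoder reads the $c_R$ servers of $\mathcal T\cup(\mathcal N\setminus\mathcal Q)$. Among these, only the symbols of $\mathcal T$ depend on the message values.

In $\mathbf S_1$, the symbols of $\mathcal I$ depend on $w_1$ alone, so they are constant on some set $F$ of at least $M/q^a$ values of $w_1$. The other $c-a$ symbols of $\mathcal T$ are in turn constant on some $P\subseteq F\times[M]$ with

$$
|P|\ \ge\ \frac{|F|\,M}{q^{c-a}}\ \ge\ \frac{M^2}{q^c}. \tag{4}
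$$

This set has two properties.

- **(i)** *At most $|F|$ pairs in $P$ share a value of $w_2$.* This holds because $w_1\in F$.
- **(ii)** *At most $q^{c-b}$ pairs in $P$ share a value of $w_1$.* Such pairs have distinct values of $w_2$, so the symbols of $\mathcal T$ in $\mathbf S_2$ must distinguish them. The servers of $\mathcal J$ do not see $\mathcal I$, so their symbols are the same as in $\mathbf S_1$ and are constant on $P$. Only $c-b$ symbols remain to distinguish the pairs.

Version 1 is complete in $\mathbf S_1$, and the decoder there gives the same answer on all of $P$. If the code is labeled, this answer fixes one coordinate, so $|P|\le|F|$ or $|P|\le q^{c-b}$. By (4),

$$
M\le q^{c-a}\qquad\text{or}\qquad M^2\le q^{2c-b}, \tag{5}
$$

which is the claim.

For an arbitrary code, the answer is a value $v$, and every pair in $P$ has $w_1=v$ or $w_2=v$. If $v\notin F$, then $|P|\le|F|$. If $v\in F$, then at most $q^{c-b}$ pairs have $w_1=v$ and at most $|F|-1$ do not. In both cases $|P|<2\max\{|F|,q^{c-b}\}$, so (4) gives $M<2q^{c-a}$ or $M^2<2q^{2c-b}$. When $M$ and $q$ are powers of two, this is again (5). ∎

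**Corollary 1 ([1, Theorem 3]).** *Let $0\le a<c$, and suppose that at least $a$ servers lie outside the neighborhoods of some $c-a$ servers. Then (2) holds for every two-version code that is labeled or has integer storage cost.*

*Proof.* Take $b=c-a$, so that $d=\max\{c-a,(c+a)/2\}$. ∎

For the remaining codes, a small correction suffices.

**Theorem 3.** *With $\mathcal I,\mathcal J,a,b,d$ as in Theorem 2, every two-version code satisfies*

$$
2^K\le q^d+q^{c-b}-1 \tag{6}
$$

*and*

$$
\log q\ \ge\ \frac{K-\log\big(1+2^{-K/(2c)}\big)}{d}. \tag{7}
$$

The proof is in the Appendix.

### B. Lower bound for a multi-hop topology

Now let $\mathcal N=\mathbb Z_n$ and $\mathcal H_i=\{i-h,\dots,i+h\}$. Since Theorem 2 allows $a+b<c$, it applies to this ring for every $h\ge0$.

**Corollary 2 ([1, Theorem 4]).** *On the $h$-hop ring, (3) holds for every two-version code that is labeled or has integer storage cost.*

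*Proof.* If $t\le0$, the right side of (3) is at most $K/c$, and we take $a=b=0$. Otherwise, put $a=\lceil t/3\rceil$ and $b=t-a$, and let

$$
\mathcal J=\{0,\dots,b-1\},\qquad \mathcal I=\{b+h,\dots,t+h-1\}.
$$

The servers of $\mathcal J$ see only servers in $\{-h,\dots,b+h-1\}$. This arc misses $\mathcal I$ modulo $n$, because $t+2h\le n$. Finally, $b\le2a$ gives $2d=2c-b=2c-t+\lceil t/3\rceil$. ∎

**Remark 2.** The same choices of $\mathcal I$ and $\mathcal J$ can be used in Theorem 3. Hence both corollaries hold for every two-version code once $K$ is replaced by $K-\log(1+2^{-K/(2c)})$.

## VI. Example

We now show that the hypothesis on the code in Corollary 1 cannot be deleted. Ong and Vellambi [5] found a related effect in pliable index coding, where letting the decoded index depend on the messages can improve the rate at finite message sizes.

**Example 1 (An unlabeled code that violates (2)).** Let $\nu=2$ and $n=c_W=c_R=c=3$, with

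$$
\mathcal H_1=\mathcal H_2=\{1,2\},\qquad \mathcal H_3=\{1,2,3\}.
$$

With $a=1$, the bound (2) reads $q^2\ge2^K$. We give a code with $q=11$ and $K=7$, although $121<128$.

Identify 121 of the values with the pairs in $\{0,\dots,10\}^2$ and call them *ordinary*. Call the other seven *special*, and number them $1,\dots,7$.

- Servers 1 and 2 select the latest version that both have received and whose value is ordinary. They store its first and second coordinates, respectively, or zeros if there is no such version.
- Server 3 knows the whole state and has received every complete version. It stores the number of $w_{L_{\mathbf S}}$ if that value exists and is special, and stores 0 otherwise.

The decoder returns NULL if no version is complete. Otherwise, if the third symbol is nonzero, it returns the corresponding special value, which is $w_{L_{\mathbf S}}$. If the third symbol is zero, it returns the pair held by servers 1 and 2. In that case $w_{L_{\mathbf S}}$ is ordinary and both servers have received it, so they selected a version $u\ge L_{\mathbf S}$. The code therefore satisfies Definition 1.

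**Remark 3.** For general $q$, the same scheme stores $q^2+q-1$ values. The proof of (6) works for message sets of any size, and in that setting the scheme attains equality for $(a,b,c)=(1,2,3)$.

## VII. Conclusion

Both converses of [1] follow from counting one set of indistinguishable message pairs, and both achievability results follow from one overwriting scheme for suitable message lengths. The converses hold exactly for labeled codes and for codes with integer storage cost. For all other codes they hold up to an exponentially small term, and some correction is necessary in (2). We have not determined whether a correction is necessary in the ring bound (3).

## Appendix: Proof of Theorem 3

We keep the states and the set $F$ from the proof of Theorem 2. Put $B=q^{c-b}$ and $M'=M-B+1$. For (6) we must show $M'\le q^d$, so we may assume $M'>0$. If $|F|>B$, shrink $F$ to size $B$. Now $|F|\le B$, and either $|F|=B$ or $|F|\ge M/q^a$.

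Consider only the pairs with $w_1\in F$ and $w_2\notin F\setminus\{w_1\}$. There are $|F|(M-|F|+1)\ge|F|M'$ of them. The symbols of $\mathcal T\setminus\mathcal I$ in $\mathbf S_1$ divide them into at most $q^{c-a}$ classes. Each class has properties (i) and (ii), for the same reasons as before, and the decoder in $\mathbf S_1$ returns a single value $v$ on it.

- If $v\notin F$, every pair in the class has $w_2=v$. By (i), the class has at most $|F|\le B$ members.
- If $v\in F$, every pair in the class has $w_1=v$, because $w_2\in F$ forces $w_2=w_1$. By (ii), the class has at most $B$ members.

Thus $|F|M'\le Bq^{c-a}$. If $|F|=B$, this gives $M'\le q^{c-a}$. If $|F|\ge M/q^a$, it gives $(M')^2\le MM'\le q^{2c-b}$. This proves (6).

For (7), note that $M\le q^c$, since the symbols of $\mathcal T$ determine $w_2$ in $\mathbf S_2$. If $b=0$, then $d=c$ and we are done. If $b\ge1$, then $c-b\le d-\tfrac12$, and (6) yields

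$$
2^K\le q^d\big(1+q^{-1/2}\big)\le q^d\big(1+2^{-K/(2c)}\big).
$$

Taking logarithms gives (7). ∎
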